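# Near-Optimal Gap-Dependent Bayes Regret Bounds for Hierarchical Bayesian Bandits with Large Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic Bayes regret bounds for hierarchical Gaussian linear bandits are usually quoted with the number of actions treated as a constant. Once that number is tracked, the known bounds cost $d\min\{d,\log|\mathcal A|\}$ times the expected inverse gap per task, up to logarithmic factors. We show that the correct coefficient is $d\sqrt{\min\{d,\log|\mathcal A|\}}$, which is $d^{3/2}$ rather than $d^2$ for large action sets. Unmodified hierarchical Thompson sampling (HierTS) attains it for sequential and concurrent tasks. Our lower bound for arbitrary algorithms matches it up to one logarithmic factor. On the same instance, hierarchical BayesUCB pays $d\log|\mathcal A|$ for every value of its confidence parameter. For arbitrary $\mathcal A\subseteq\{0,1\}^d$ we also remove the gap and obtain a noise-dependent term $\tilde O(d^{4/3})$ per task, where earlier minimum-gap bounds give $\tilde O(d^3)$.

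## 1 Introduction

In a linear bandit, an agent repeatedly picks an action from a set $\mathcal A\subset\mathbb R^d$ and observes a noisy linear reward. Hierarchical Bayesian bandits [3, 11, 13] consist of $m$ such tasks, each lasting at most $n$ rounds, whose parameters are scattered around a common unknown mean.

Guan and Xiong [10] gave two kinds of guarantee for this model. For HierTS they proved a bound of order $m\sqrt{n\log n}$. For finite action sets they introduced HierBayesUCB and proved a polylogarithmic bound proportional to an expected inverse gap. The second bound contains a term proportional to $mn\delta|\mathcal A|$, where $\delta$ is the confidence parameter. Making that term small puts a factor $\log|\mathcal A|$ into the leading term. For paths, matchings and discretized continuous actions, this factor can be of order $d$.

We ask what a large action set really costs in the logarithmic regime. Worst-case regret scales as $\sqrt{d\log|\mathcal A|\cdot n}$, and gap-dependent coefficients are usually the squares of worst-case ones. This suggests that $d\log|\mathcal A|$ is unavoidable. We show that under a Gaussian prior it is not.

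Write $h=\min\{d,\log|\mathcal A|\}$. We make four contributions. **(1)** HierTS has polylogarithmic Bayes regret with coefficient $d\sqrt h$, and tasks with large gaps share this cost. **(2)** No algorithm improves on $d\sqrt h$. **(3)** HierBayesUCB needs $dh$, however it is tuned. **(4)** For binary actions, HierTS has a polylogarithmic bound with coefficient $d^{4/3}$ that involves no gap.

## 2 Related Work

**Frequentist Gap-Dependent Bounds.** Optimistic algorithms have regret $\tilde O(d^2/\Delta)$ when the smallest gap is $\Delta$ [1, 8]. The analysis of phased elimination gives $\tilde O(d\log|\mathcal A|/\Delta)$ [15, Ch. 22]. Wagenmaker et al. [20] replace the union bound by a Gaussian width, which adapts to the action set but has the same worst-case order.

**Bayes Regret Bounds for a Single Task.** Thompson sampling has Bayes regret $\tilde O(d\sqrt n)$ [12, 17]. Zhu et al. [21] show that the scale of the prior enters only through an additive burn-in term. Lai [14] found the asymptotic rate $\log^2n$ for unstructured bandits. Atsidakou et al. [2] proved finite-time logarithmic bounds for BayesUCB in terms of the expected inverse gap, using a union bound over actions. Takeno and Iwazaki [19] bound the expected lenient regret of Gaussian process Thompson sampling, which ignores losses below a fixed tolerance.

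**Bayes Regret Bounds for Multiple Tasks.** HierTS is due to Hong et al. [11]. The closest result to ours is [10, Theorem 5.2], which extends [2] to the hierarchical model and depends on the smallest gap over all tasks. Both [10] and [11] add forced exploration when tasks run concurrently.

**Near-Optimal Solutions of Random Problems.** The isolation lemma [4, 16] bounds the probability that two binary solutions nearly tie. The principle that an unstable Gaussian maximizer forces other near-maximizers appears in the theory of chaos and multiple valleys [7]. Our Lemmas C.1 and A.1 build on these two ideas, respectively.

## 3 Problem Setting

We write $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$. The symbols $c,C$ denote positive absolute constants that may change from line to line.

**Hierarchical Gaussian Linear Bandit.** The action set $\mathcal A\subset\mathbb R^d$ is finite, with $|\mathcal A|\ge2$. The model is
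$$\mu_*\sim\mathcal N(\mu_q,\Sigma_q),\qquad \theta_{s,*}\mid\mu_*\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu_*,\Sigma_0),\qquad Y_{s,t}=\langle\theta_{s,*},A_{s,t}\rangle+\eta_{s,t},$$
with independent noise $\eta_{s,t}\sim\mathcal N(0,\sigma^2)$. The agent knows $\mu_q$, $\sigma>0$ and the positive semi-definite matrices $\Sigma_q,\Sigma_0$.

In round $t$ the agent acts in the tasks $\mathcal S_t\subseteq[m]$, using the history $H_t$ of earlier rounds. The schedule is fixed in advance, $|\mathcal S_t|\le L$, and each task appears at most $n$ times. The sequential setting is $L=1$. Ties are broken by a fixed order. With $A_{s,*}$ the optimal action of task $s$, the Bayes regret is
$$\mathcal{BR}(m,n)=\mathbb E\sum_{t\ge1}\sum_{s\in\mathcal S_t}\langle\theta_{s,*},A_{s,*}-A_{s,t}\rangle .$$

**Gaps and Scales.** Let $\Delta(\theta)$ be the difference between the largest and second largest of the numbers $(\langle\theta,a\rangle)_{a\in\mathcal A}$. For $\epsilon>0$, put
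$$\Delta_s=\Delta(\theta_{s,*}),\qquad\Delta_s^\epsilon=\max\{\Delta_s,\epsilon\},\qquad c_\Delta=\mathbb E[1/\Delta_1^\epsilon].$$
An action is *$x$-optimal* for $\theta$ if its mean reward is within $x$ of the best. We measure task heterogeneity by $b_0=\max_a\|a\|_{\Sigma_0}$ and total prior uncertainty by $b=\max_a\|a\|_{\Sigma_0+\Sigma_q}$. We assume $b>0$.

## 4 Algorithm

Given $H_t$, the parameter $\theta_{s,*}$ has a Gaussian posterior $\mathcal N(\hat\mu_{s,t},\hat\Sigma_{s,t})$. We analyze two existing algorithms.

**HierTS** [11] draws $\mu_t$ from the posterior of $\mu_*$. For each $s\in\mathcal S_t$ it draws $\theta_{s,t}$ from the posterior of $\theta_{s,*}$ given $\mu_*=\mu_t$, and plays the best action for $\theta_{s,t}$. Thus $\theta_{s,t}$ and $\theta_{s,*}$ are i.i.d. given $H_t$.

**HierBayesUCB** [10] fixes $\delta\in(0,1)$ and plays a maximizer of $\langle\hat\mu_{s,t},a\rangle+\beta\|a\|_{\hat\Sigma_{s,t}}$, where $\beta=\sqrt{2\log(1/\delta)}$.

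## 5 Bayes Regret Bounds

Table 1 compares our gap-dependent results with earlier ones. All proofs are in the appendix.

**Table 1:** Leading gap-dependent terms. Scale parameters and logarithms of $m,n,d$ are suppressed.

| Algorithm | Source | Bound |
|---|---|---|
| OFUL in each task | [1] | $O(md^2c_\Delta)$ |
| BayesUCB in each task | [2] | $O(md\log\lvert\mathcal A\rvert\,c_\Delta)$ |
| HierBayesUCB | [10] | $O(md\log\lvert\mathcal A\rvert\,\mathbb E[1/\min_s\Delta_s^\epsilon])$ |
| HierTS | Theorem 5.1 | $O(md\sqrt h\,c_\Delta)$ |
| Any algorithm | Theorem 5.2 | $\Omega(md\sqrt h\,c_\Delta)$ |
| HierBayesUCB, any $\delta$ | Theorem 5.3 | $\Omega(mdh\,c_\Delta)$ |

### 5.1 Logarithmic Regret Bound for HierTS in the Sequential and Concurrent Settings

**Theorem 5.1** *(Logarithmic Regret of HierTS).* Let $\epsilon>0$ and $\ell=4\log(e+b/\epsilon)$. For every finite action set and every schedule, HierTS satisfies
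$$\mathcal{BR}(m,n)\le C\sqrt{1+\frac h\ell}\left(\sigma^2d\ell^2\,\mathbb E\!\left[\frac{1+m\mathbf 1\{\Delta_1<16b_0\sqrt\ell\}}{\Delta_1^\epsilon}\right]+d\ell^{3/2}(Lb+mb_0)+mn\epsilon\right).$$

We draw four consequences.

**(1)** For $n\ge2$ and $\epsilon=b/n$, the gap-dependent term is
$$O\big(m\sigma^2d\,c_\Delta(\log^2n+\sqrt h\log^{3/2}n)\big).$$
In [10, Theorem 5.2], the factor in parentheses is $\log^2n+\log|\mathcal A|\log n$.

**(2)** Only the gap of a single task appears. For independent tasks and small $\epsilon$, the quantity $\mathbb E[1/\min_s\Delta_s^\epsilon]$ can be of order $mc_\Delta$.

**(3)** Gaps larger than $16b_0\sqrt\ell$ are paid for once in total. For identical tasks and $\epsilon=b/(mn)$, the bound depends on $m$ only through $\epsilon$ and $L$. The bound therefore reflects task similarity, which the authors of [10, Appendix E] note that theirs do not.

**(4)** Concurrency affects only the burn-in term, and no forced exploration is needed.

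### 5.2 Regret Lower Bounds for Arbitrary Algorithms and for HierBayesUCB

**Theorem 5.2** *(Lower Bound for All Algorithms).* There are absolute constants $C_1,C_2$ with the following property. Let $d,k$ be integers with $d\ge2$ and $C_1\log d\le k\le d/2$. Then there is an instance with unit-norm actions, $\Sigma_0=I$, $\Sigma_q=0$ and $h=\log|\mathcal A|\in[k/2,k]$ on which every algorithm satisfies
$$\mathcal{BR}(m,n)\ge c\,m\sigma^2d\sqrt{h\log d}\;c_\Delta .$$
This holds whenever $\sigma\ge1$, $\epsilon\ge e^{-d}$, and every task appears $n\ge\sigma^2d^{C_2}$ times.

For $n$ polynomial in $d$ and $\epsilon=1/n$, Theorems 5.1 and 5.2 differ on this instance by a factor $O(\log n)$. Exchanging $\Sigma_0$ and $\Sigma_q$ produces a single bandit with $mn$ rounds, so the term of Theorem 5.1 that is paid once is also necessary.

**Theorem 5.3** *(Lower Bound for HierBayesUCB).* On the same instance and under the same conditions, for every $\delta\in(0,1)$, HierBayesUCB satisfies
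$$\mathcal{BR}(m,n)\ge c\,m\sigma^2dh\,c_\Delta .$$

The factor $\log|\mathcal A|$ in [10] thus belongs to the algorithm. For $k=\lfloor d/2\rfloor$ and polynomial horizons, the regret of HierBayesUCB exceeds that of HierTS by a factor $\tilde\Omega(\sqrt d)$, even when $\delta$ is tuned to the instance.

### 5.3 Gap-Free Regret Bound for HierTS with Binary Actions

**Theorem 5.4** *(Gap-Free Polylogarithmic Regret).* Let $\mathcal A\subseteq\{0,1\}^d$ and $\Sigma_0+\Sigma_q\succeq\omega^2I$ with $\omega>0$. For $0<\epsilon\le b/d$ and $\ell$ as in Theorem 5.1, HierTS satisfies
$$\mathcal{BR}(m,n)\le Cm\frac{\sigma^2}{\omega}\,d\,(d^{1/3}+\ell)\,\ell^{5/2}+C\sqrt{1+\frac h\ell}\Big(d\ell^{3/2}(Lb+mb_0)+mn\epsilon\Big).$$

This covers every combinatorial family when only the total reward is observed. For such families $c_\Delta$ can be of order $d/\omega$ and $\log|\mathcal A|$ of order $d$. The earlier bounds in Table 1 then have coefficient $d^3$, compared with $d^{4/3}$ here. Up to logarithms, the first term dominates when $\sigma\asymp b\asymp\omega\sqrt d$ and $\epsilon=b/(nd)$.

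### 5.4 Technical Novelties

Call $u=\|a\|_{\hat\Sigma_{s,t}}$ the *width* of an action, and ignore logarithms of $n$. A task has about $\sigma^2d/u^2$ rounds of width $u\le\sigma$, and each costs at most $u\sqrt h$.

**(1)** The usual argument allows a mistake whenever $u\sqrt h\ge\Delta$, which gives $\sigma^2dh/\Delta$. Lemma A.1 shows that two posterior samples rarely disagree unless $u\gtrsim\Delta$, however many actions there are. The factor $\sqrt h$ therefore enters the cost of a mistake but not the number of mistakes.

The lemma relies on Gaussian concentration. For comparison, if $\theta$ is uniform on $\mathcal A=\{e_1,\dots,e_d\}$, all standard deviations are below $d^{-1/2}$ and two samples usually disagree, yet the gap is $1$.

**(2)** The lower bound uses large groups of actions that are rarely optimal. Their internal near-ties add little to $c_\Delta$, but every good algorithm must still explore them.

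**(3)** For binary actions, mistakes at width $u$ are confined to about $du/\omega$ coordinates. The $x$-optimal actions also have VC dimension about $\sqrt{dx/\omega}$ at most. Together these facts give the exponent $4/3$.

## 6 Conclusions

Up to logarithmic factors, the coefficient of the expected inverse gap in hierarchical Gaussian linear bandits is $d\sqrt{\min\{d,\log|\mathcal A|\}}$. HierTS attains it and HierBayesUCB does not. For binary actions, HierTS also has a gap-free polylogarithmic bound with coefficient $d^{4/3}$. Appendix D lists what remains open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] A. Atsidakou, B. Kveton, S. Katariya, C. Caramanis, S. Sanghavi. Finite-time logarithmic Bayes regret upper bounds. NeurIPS, 2023.

[3] S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. NeurIPS, 2021.

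[4] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] J. Chan, A. Pacchiano, N. Tripuraneni, Y. Song, P. Bartlett, M. Jordan. Parallelizing contextual bandits. arXiv, 2021.

[7] S. Chatterjee. *Superconcentration and Related Topics*. Springer, 2014.

[8] V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.

[9] S. Gales, S. Sethuraman, K.-S. Jun. Norm-agnostic linear bandits. AISTATS, 2022.

[10] J. Guan, H. Xiong. Improved Bayes regret bounds for multi-task hierarchical Bayesian bandit algorithms. NeurIPS, 2024.

[11] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh. Hierarchical Bayesian bandits. AISTATS, 2022.

[12] C. Kalkanlı, A. Özgür. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. ISIT, 2020.

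[13] B. Kveton et al. Meta-Thompson sampling. ICML, 2021.

[14] T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. Ann. Statist., 1987.

[15] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

[16] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[17] D. Russo, B. Van Roy. Learning to optimize via posterior sampling. Math. Oper. Res., 2014.

[18] N. Sauer. On the density of families of sets. J. Combin. Theory A, 1972.

[19] S. Takeno, S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[20] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. AISTATS, 2021.

[21] Y. Zhu, J. Duchi, B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

# APPENDIX

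## A Proofs for the Logarithmic Regret Bound of HierTS

We use Gaussian concentration [5]. If $Z$ is a standard Gaussian vector and $F$ is $\kappa$-Lipschitz, then for $x>0$,
$$\operatorname{Var}F(Z)\le\kappa^2,\qquad\mathbb P\big(F(Z)-\mathbb EF(Z)>x\big)\le e^{-x^2/(2\kappa^2)}.\tag{1}$$

**Lemma A.1** *(Disagreement forces a small gap).* Let $\theta,\theta'$ be i.i.d. $\mathcal N(\nu,\Sigma)$, with optimal actions $A,A'$. Let $u,\ell>0$ and $E_u=\{\|A\|_\Sigma\le u,\ \|A'\|_\Sigma\le u\}$.

(i) Fix $\chi:\mathcal A\to\{0,1\}$. With probability at least $1-2e^{-\ell}$, the following implication holds: if $E_u$ occurs and $\chi(A)\ne\chi(A')$, then some action $a$ with $\chi(a)\neq\chi(A)$ is $4u\sqrt\ell$-optimal for $\theta$.

(ii) $\mathbb P\big(E_u,\ A\ne A',\ \Delta(\theta)>4u\sqrt\ell\big)\le4e^{-\ell}$.

***Proof.*** (i) Let $\mathcal B_i=\{a\in\mathcal A:\|a\|_\Sigma\le u,\ \chi(a)=i\}$. If either set is empty, there is nothing to prove. Otherwise put
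$$D(\theta)=\max_{a\in\mathcal B_1}\langle\theta,a\rangle-\max_{a\in\mathcal B_0}\langle\theta,a\rangle .$$
The map $Z\mapsto D(\nu+\Sigma^{1/2}Z)$ is $2u$-Lipschitz. Hence $D(\theta)-D(\theta')$ is a centered $2\sqrt2u$-Lipschitz function of a standard Gaussian vector. By (1), $|D(\theta)-D(\theta')|\le4u\sqrt\ell$ with probability at least $1-2e^{-\ell}$.

If $E_u$ occurs and $\chi(A)\ne\chi(A')$, then $D(\theta)D(\theta')\le0$, so $|D(\theta)|\le|D(\theta)-D(\theta')|$. Moreover, $|D(\theta)|$ is the gap of the best action in the set $\mathcal B_i$ that does not contain $A$.

(ii) Draw $\chi$ uniformly at random, independently of $(\theta,\theta')$. On the event in (ii), $\chi$ separates $A$ from $A'$ with probability $1/2$, and then the implication in (i) fails. Half the probability of that event is therefore at most $2e^{-\ell}$. $\square$

Let $w_{s,t}=\|A_{s,t}\|_{\hat\Sigma_{s,t}}\le b$. The next lemma is a hierarchical version of the elliptical potential count lemma [9]. As in [6], parallel actions cost an additive term.

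**Lemma A.2** *(Counting wide rounds).* Fix a realized run and $u>0$. Take any $M$ pairs $(s,t)$ with $w_{s,t}>u$ whose actions span a space of dimension at most $d'$. Suppose that either

(a) all pairs belong to one task, and $L'=1$; or

(b) $u\ge2b_0$, and $L'=L$.

Then $M\le Cd'(L'+\sigma^2/u^2)\log(2+b/u)$.

***Proof.*** Gaussian posterior covariances depend only on the actions played. They can only increase when observations are deleted or made noisier. Consider the non-adaptive experiment that keeps only the $M$ chosen pairs and has noise variance $\lambda=\sigma^2+L'u^2$. In it, each retained observation has variance at least $\lambda+u^2$ given the earlier rounds.

Let $\psi=\theta_{s,*}$ in case (a) and $\psi=\mu_*$ in case (b). Let $Y$ collect the $p\le L'$ observations of one round, and let $\mathcal F$ be the observations of earlier rounds. Write
$$\operatorname{Cov}(Y\mid\mathcal F)=D+S,\qquad D=\operatorname{Cov}(Y\mid\mathcal F,\psi),\qquad S\succeq0.$$
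In case (a), $D=\lambda$. In case (b), $D$ is diagonal because distinct tasks are independent given $(\mathcal F,\mu_*)$, and its entries lie in $[\lambda,\lambda+u^2/4]$. In both cases $S_{ii}/D_{ii}\ge u^2/(2\lambda)$. Since $\det(I+X)\ge1+\operatorname{Tr}X$ for $X\succeq0$, the conditional mutual information satisfies
$$2I(\psi;Y\mid\mathcal F)=\log\det(I+D^{-1/2}SD^{-1/2})\ge\log\Big(1+\frac{pu^2}{2\lambda}\Big)\ge\frac{pu^2}{4\lambda}.$$

The observations equal $\langle\psi,a\rangle$ plus $\mathcal N(0,\lambda)$ noise, plus terms independent of $\psi$ and of that noise. Also $\operatorname{Var}\langle\psi,a\rangle\le b^2$. The chain rule, data processing and the AM–GM inequality give
$$\frac{Mu^2}{4\lambda}\le d'\log\Big(1+\frac{Mb^2}{\lambda d'}\Big).$$
With $y=Mu^2/(\lambda d')$ this reads $e^{y/4}\le1+yb^2/u^2$, so $y\le C\log(2+b/u)$. $\square$

***Proof of Theorem 5.1.***

**(1) Symmetrization.** Fix $(s,t)$ and write $\theta,\theta',A,A'$ for $\theta_{s,*},\theta_{s,t},A_{s,*},A_{s,t}$. Let $w=w_{s,t}$, $w_*=\|A\|_{\hat\Sigma_{s,t}}$, and
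$$G=\langle\theta,A-A'\rangle+\langle\theta',A'-A\rangle\ge0 .$$
Given $H_t$, the pair $(\theta,\theta')$ is exchangeable and $G$ is symmetric in it. Hence
$$\mathbb E\langle\theta,A-A'\rangle=\tfrac12\mathbb EG\le\mathbb E\big[G\,\mathbf 1\{w_*\le w\}\big].$$

Let $X=\max_a|\langle\theta-\theta',a\rangle|/\|a\|_{\hat\Sigma_{s,t}}$, with $0/0=0$. Then $G\le(w+w_*)X$. Given $H_t$, the variable $X/\sqrt2$ is a maximum of $|\langle Z,v\rangle|$ over at most $|\mathcal A|$ vectors $v$ of norm at most one in $\mathbb R^d$, with $Z$ standard Gaussian. Its mean is at most $C\sqrt h$. By (1), $\mathbb EG^2\le Cb^2h$.

**(2) Exceptional events.** Let $\mathcal U$ be the set of numbers $u=2^{-j}b$, $j\ge0$, with $4u\sqrt\ell>\epsilon$. Then $|\mathcal U|\le C\ell$, and $\log(2+2b/u)\le C\ell$ for $u\in\mathcal U$. Call $(s,t)$ *good* if all of the following hold:

- $X\le C\sqrt{h+\ell}$;
- the event in Lemma A.1(ii), applied conditionally on $H_t$, occurs for no $u\in\mathcal U$;
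- $\Delta_1\le\Delta_s+4b_0\sqrt\ell$.

The first condition fails with probability at most $e^{-\ell}$, by (1). The second fails with probability at most $C\ell e^{-\ell}$. For the third, given $\mu_*$, the two largest mean rewards of a task are $b_0$-Lipschitz functions of a standard Gaussian vector. So $\Delta_1-\Delta_s$ is centered and $2\sqrt2b_0$-Lipschitz, and the condition fails with probability at most $e^{-\ell}$.

Since $b\le\epsilon e^{\ell/4}$, Cauchy–Schwarz shows that any event $\mathcal X$ with $\mathbb P(\mathcal X)\le C\ell e^{-3\ell/4}$ satisfies
$$\mathbb E[G\mathbf 1_{\mathcal X}]\le C\epsilon\sqrt{h\ell}\,e^{-\ell/8}\le C\epsilon\sqrt{h/\ell}.\tag{2}$$

Say that a pair has *level* $u\in\mathcal U$ if $u/2<w\le u$. A pair with no level has $w\le\epsilon/(4\sqrt\ell)$. If it is also good and $w_*\le w$, then $G\le C\epsilon\sqrt{1+h/\ell}$.

Call a pair *charged* if it is good, has a level, and satisfies $w_*\le w$ and $A\ne A'$. We have shown that
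$$\mathcal{BR}(m,n)\le Cmn\epsilon\sqrt{1+h/\ell}+\mathbb E\sum_{\text{charged}}G.\tag{3}$$
A charged pair of level $u$ satisfies
$$G\le Cu\sqrt{h+\ell}\qquad\text{and}\qquad\Delta_s^\epsilon\le4u\sqrt\ell .\tag{4}$$

**(3) Levels $u<4b_0$.** By (4) and Lemma A.2(a), the charged pairs of task $s$ at these levels contribute at most
$$Cd\ell\sqrt{h+\ell}\sum_{\substack{u\in\mathcal U,\ u<4b_0\\4u\sqrt\ell\ge\Delta_s^\epsilon}}\Big(u+\frac{\sigma^2}u\Big)\le Cd\ell\sqrt{h+\ell}\left(b_0+\frac{\sigma^2\sqrt\ell\,\mathbf 1\{\Delta_s<16b_0\sqrt\ell\}}{\Delta_s^\epsilon}\right).$$

**(4) Levels $u\ge4b_0$.** A charged pair at such a level forces $\Delta_1^\epsilon\le5u\sqrt\ell$, by (4) and the third condition above. By Lemma A.2(b) at width $u/2$, all tasks together contribute at most
$$Cd\ell\sqrt{h+\ell}\sum_{\substack{u\in\mathcal U\\5u\sqrt\ell\ge\Delta_1^\epsilon}}\Big(Lu+\frac{\sigma^2}u\Big)\le Cd\ell\sqrt{h+\ell}\left(Lb+\frac{\sigma^2\sqrt\ell}{\Delta_1^\epsilon}\right).$$

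The gaps $\Delta_s$ are identically distributed. Substituting the last two bounds into (3) proves the theorem. $\square$

## B Proofs for the Regret Lower Bounds

**The instance.** Put $z=64\sqrt{\log d}$ and $v=\sqrt{2k/\pi}$. Choose $C_1$ so that $k\ge1152z^2$, which also forces $d$ to be large. Split the coordinates into:

- $J=\lfloor d/(2k)\rfloor$ *blocks* of $k$ coordinates, each coordinate with prior mean $0$;
- one *safe* coordinate, indexed by $0$, with prior mean $v+z$;
- $d_1=d-1-Jk$ *decoy* coordinates, each with prior mean $v$.

Both $Jk$ and $d_1$ are at least $d/4$. The actions are $e_0$, the vector $e_i$ for each decoy $i$, and all vectors that equal $\pm k^{-1/2}$ on one block and zero elsewhere. Thus $2^k\le|\mathcal A|\le d2^k$ and $h=\log|\mathcal A|\in[k/2,k]$.

Since $\Sigma_q=0$, the tasks are independent. From the viewpoint of one task, the others act as internal randomness of the algorithm. It therefore suffices to treat one task, with parameter $\theta\sim\mathcal N(\mu_q,I)$.

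A *group* is a block, a decoy or the safe coordinate. Let $F_g$ be the best mean reward among the actions of group $g$. For a block, $F_g=k^{-1/2}\sum_{i\in g}|\theta_i|$. Each $F_g$ is $1$-Lipschitz, with mean $v+z$ for the safe group and $v$ otherwise.

Let $\mathcal E$ be the event that every $F_g$ is within $z/4$ of its mean. By (1), $\mathbb P(\mathcal E^c)\le2de^{-z^2/32}$. On $\mathcal E$, every action other than $e_0$ has gap at least $z/2$.

**Lemma B.1.** For $\epsilon\ge e^{-d}$, we have $c_\Delta\le3/z$.

***Proof.*** Let $0<x<z/2$. If $\Delta(\theta)\le x$, then $\mathcal E$ fails and two $x$-optimal actions differ in some coordinate $i$.

Fix $i$ and condition on the other coordinates of $\theta$. The $i$th entry of an action takes at most three values, at least $k^{-1/2}$ apart. For two of these values, the difference between the corresponding best rewards is affine in $\theta_i$, with slope at least $k^{-1/2}$ in absolute value. So two $x$-optimal actions can differ at $i$ only when $\theta_i$ lies in a set of length at most $6x\sqrt k$.

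Let $\mathcal E_i$ be the event that, after resetting $\theta_i$ to its mean, every $F_g$ is within $z/8$ of its original mean. This event does not depend on $\theta_i$. Applying (1) to $\theta_i$ and to each $F_g$ at deviation $z/16$ gives $\mathbb P(\mathcal E_i^c)\le4de^{-z^2/512}$.

On $\mathcal E_i\setminus\mathcal E$ we have $|\theta_i-\mathbb E\theta_i|>z/8$, where the density of $\theta_i$ is at most $e^{-z^2/128}$. Therefore
$$\mathbb P(\Delta(\theta)\le x)\le6xd\sqrt k\,\big(e^{-z^2/128}+4de^{-z^2/512}\big)\le x/d^2 .$$
It follows that
$$c_\Delta=\int_\epsilon^\infty\frac{\mathbb P(\Delta(\theta)\le x)}{x^2}\,\mathrm dx\le\frac2z+\frac{d+\log z}{d^2}\le\frac3z.\qquad\square$$

**Lemma B.2.** Let $N=\lfloor\sigma^2k/1000\rfloor$, and let $N_j$ be the number of rounds in which an algorithm plays in block $j$. For a suitable absolute constant $C_2$:

(i) If $\mathbb P(N_j\ge N)\ge1/2$, the expected regret of those rounds is at least $N\sqrt k/6$.

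(ii) Otherwise, the Bayes regret is at least $\sigma^2d^2$.

***Proof.*** Let $\mathcal F_t$ be generated by the rewards before round $t$, the actions through round $t$, and all coordinates of $\theta$ outside block $j$. Given $\mathcal F_t$, the block has law $\mathcal N(\nu_t,\Gamma_t)$, where $\Gamma_t^{-1}=I+\sigma^{-2}\sum aa^\top$ and the sum is over earlier plays in the block.

Let $T$ be the round after the $N$th such play, or $n+1$ if there is none. The process $\nu_t$ is a martingale, and
$$\mathbb E\|\nu_T\|^2=\mathbb E\operatorname{Tr}(I-\Gamma_T)\le N/\sigma^2\le k/1000 .$$
By Doob's inequality, the event $\mathcal G=\{\max_{t\le T}\|\nu_t\|\le\sqrt k/10\}$ has probability at least $0.9$.

(i) Consider the rounds $t<T$ in which block $j$ is played, $\|\nu_t\|\le\sqrt k/10$ and $\theta_0\ge v$. These conditions are $\mathcal F_t$-measurable. Comparison with $e_0$ shows that each such round has conditional expected regret at least $v-\sqrt k/10\ge\sqrt k/2$. The expected number of these rounds is at least $N(0.4-\mathbb P(\theta_0<v))\ge N/3$.

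(ii) Write $\nu,\Gamma$ for $\nu_{n+1},\Gamma_{n+1}$, and define
$$\varphi(r)=\mathbb E_ZF_j(\nu+r\Gamma^{1/2}Z),\qquad Z\sim\mathcal N(0,I_k).$$
The variable $\varphi(1)=\mathbb E[F_j\mid\mathcal F_{n+1}]$ has mean $v$ and variance at most $1$. Hence the $\mathcal F_{n+1}$-measurable event
$$\mathcal H=\{N_j<N\}\cap\mathcal G\cap\{\varphi(1)\ge v-z\}\cap\{F_g\le v+2z\text{ for all }g\ne j\}$$
has probability at least $0.4-z^{-2}-\mathbb P(\mathcal E^c)\ge1/4$.

On $\mathcal H$ we have $\varphi(0)\le\|\nu\|\le\sqrt k/10$, so $\varphi(1)-\varphi(0)\ge\sqrt k/2$. Put $\alpha=12z/\sqrt k\le1$. Convexity of $\varphi$ gives
$$\varphi(1+\alpha)\ge\varphi(1)+\alpha\big(\varphi(1)-\varphi(0)\big)\ge v+5z .$$

Let $P=\mathcal N(\nu,\Gamma)$, $Q=\mathcal N(\nu,(1+\alpha)^2\Gamma)$ and $W=\{F_j\ge v+3z\}$. Under $Q$ the variance of $F_j$ is at most $4$, so $Q(W)\ge1/2$. Data processing gives
$$\tfrac12\log\frac1{P(W)}-\log2\le\mathrm{KL}(Q\|P)\le k\alpha^2=144z^2 .$$
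Thus $P(W)\ge e^{-288z^2}/4$.

On $\mathcal H\cap W$, at least $n-N\ge n/2$ rounds are played outside block $j$, and each loses at least $z\ge1$. The Bayes regret is therefore at least $ne^{-288z^2}/32$. Since $e^{288z^2}$ is a fixed power of $d$, this exceeds $\sigma^2d^2$ for a suitable $C_2$. $\square$

***Proof of Theorem 5.2.*** If case (i) of Lemma B.2 holds for every block, the regret is at least $JN\sqrt k/6\ge c\sigma^2d\sqrt k$. Otherwise it is at least $\sigma^2d^2$. By Lemma B.1, $zc_\Delta\le3$, so in both cases it is at least $c\sigma^2d\sqrt{h\log d}\,c_\Delta$. Summing over tasks completes the proof. $\square$

***Proof of Theorem 5.3.*** Let $\mathcal M$ be the event that the posterior means of the safe and decoy coordinates always stay within $z$ of their prior means. These posterior means are conditional expectations of unit-variance Gaussians. Doob's inequality for their exponentials, together with Jensen's inequality, gives $\mathbb P(\mathcal M^c)\le2de^{-z^2/2}$.

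**(1) The case $\beta\le\sqrt k/4$.** An action in an unplayed block has index $\beta<v$. On $\mathcal M$ the safe action always has index at least $v$, so no block is ever played. Lemma B.2(ii) gives regret at least $\sigma^2d^2$.

**(2) The case $\beta>\sqrt k/4$.** Put
$$M=\lfloor\sigma^2k/(1152z^2)\rfloor\ge1,\qquad w=(1+M/\sigma^2)^{-1/2}.$$
Then $\beta w\ge6z$. Work on $\mathcal M\cap\mathcal E$, and suppose that some decoy is played fewer than $M$ times. Its index is always at least $v-z+\beta w$. After $N_0$ plays, the safe action has index at most $v+2z+\beta(1+N_0/\sigma^2)^{-1/2}$. The safe action can thus be chosen only while $(1+N_0/\sigma^2)^{-1/2}\ge w/2$. It is therefore played at most $4(\sigma^2+M)+1\le n/2$ times.

Whether or not such a decoy exists, at least $\min\{n/2,d_1M\}=d_1M$ rounds each lose at least $z/2$. Since $\mathbb P(\mathcal M\cap\mathcal E)\ge1/2$, the regret is at least $c\sigma^2dk/z$.

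In both cases Lemma B.1 gives regret at least $c\sigma^2dh\,c_\Delta$ per task. $\square$

## C Proofs for the Gap-Free Regret Bound with Binary Actions

Let $\mathsf N_\theta(x)$ be the number of $x$-optimal actions for $\theta$. Let $S_\theta(x)$ be the set of coordinates on which these actions do not all agree.

**Lemma C.1** *(Higher-order isolation).* Let $\mathcal A\subseteq\{0,1\}^d$, let $\theta$ be Gaussian with covariance at least $\omega^2I$, and let $\ell\ge\log(e+d)$. Then $\mathbb E|S_\theta(x)|\le2dx/\omega$. Moreover, with probability at least $1-C\ell e^{-\ell}$,
$$\log\mathsf N_\theta(x)\le C\ell\big(\ell+\sqrt{dx/\omega}\big)\quad\text{for all }x\ge0.\tag{5}$$

***Proof.*** Call $I\subseteq[d]$ *shattered* if the $x$-optimal actions realize every pattern in $\{0,1\}^I$. Fix $I$ with $|I|=p$ and condition on the coordinates of $\theta$ outside $I$. The conditional density of $\theta_I$ is at most $(2\pi\omega^2)^{-p/2}$.

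The best reward among actions with pattern $q$ has the form $\langle q,\theta_I\rangle+g_q$, where $g_q$ does not depend on $\theta_I$. If $I$ is shattered, these $2^p$ numbers lie within $x$ of each other. Suppose this happens at both $\theta_I=y$ and $\theta_I=y'$. Comparing the pattern $q=(\mathbf 1\{y_i>y_i'\})_{i\in I}$ with its complement $\bar q$ gives
$$\|y-y'\|_1=\langle q-\bar q,y-y'\rangle\le2x .$$
So $\theta_I$ must lie in an $\ell_1$-ball of volume $(4x)^p/p!$, and
$$\mathbb P(I\text{ is shattered})\le(2x/\omega)^p/p!.$$

The case $p=1$ is the isolation lemma and gives the first claim. For $p=\lceil7\sqrt{dx/\omega}+\ell\rceil$, the probability that some set of size $p$ is shattered is at most
$$\Big(\frac{2e^2dx}{\omega p^2}\Big)^p\le e^{-p}\le e^{-\ell}.$$
If no such set is shattered, the Sauer–Shelah lemma [18] gives $\mathsf N_\theta(x)\le(d+1)^{p-1}$.

Apply this at $x=2^j\omega/d$ for $0\le j\le\lceil2\log_2d\rceil$. Monotonicity extends (5) to all $x\le\omega d$, and the bound $\mathsf N_\theta\le2^d$ covers larger $x$. $\square$

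***Proof of Theorem 5.4.*** Keep the notation of Appendix A. Write $\nu=\hat\mu_{s,t}$ and $\|\cdot\|=\|\cdot\|_{\hat\Sigma_{s,t}}$. Let $f_u(\theta)=\max\{\langle\theta,a\rangle:a\in\mathcal A,\ \|a\|\le u\}$ whenever this set is nonempty. Let $a_{(1)},a_{(2)},\dots$ list the actions in decreasing order of $\langle\theta,a\rangle$.

**(1) Additional good events.** We add the following requirements to the definition of a good pair, together with their versions with $\theta$ and $\theta'$ exchanged:

- the implication in Lemma A.1(i) holds for all $u\in\mathcal U$ and all $d$ functions $\chi(a)=a_i$;
- inequality (5) holds;
- $f_u(\theta)-f_u(\theta')\le2u\sqrt\ell$ for all $u\in\mathcal U$ for which $f_u$ is defined;
- $\langle\nu-\theta,A'\rangle\le\|A'\|\sqrt{2\ell}$;
- $\langle\theta'-\nu,a_{(j)}\rangle\le\|a_{(j)}\|\sqrt{2\ell+4\log j}$ for all $j$.

Lemma C.1 applies because $\theta$ and $\theta'$ both have marginal law $\mathcal N(\mu_q,\Sigma_0+\Sigma_q)$. The third requirement is controlled by (1). The last two are Gaussian tail bounds, using that $\theta$ and $\theta'$ are independent given $H_t$.

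The total failure probability is at most $Cd\ell e^{-\ell}\le C\ell e^{-3\ell/4}$, because $d\le b/\epsilon\le e^{\ell/4}$. By (2), inequality (3) remains valid.

**(2) The cost of a mistake.** For a charged pair of level $u$, put $g=\langle\theta,A-A'\rangle$. Then
$$g=\big(f_u(\theta)-f_u(\theta')\big)+\langle\theta'-\nu,A'\rangle+\langle\nu-\theta,A'\rangle .$$
The rank of $A'$ in the list is at most $\mathsf N_\theta(g)$. Hence
$$g\le Cu\sqrt{\ell+\log\mathsf N_\theta(g)}\le Cu\ell+Cu\sqrt\ell\,(dg/\omega)^{1/4}.$$
Solving for $g$, and treating the other summand of $G$ in the same way, gives
$$G\le Cu\ell\big(1+(du/\omega)^{1/3}\big).\tag{6}$$

**(3) The number of mistakes.** Fix a task $s$ and a level $u\le\sigma$, and let $S=S_{\theta_{s,*}}(4u\sqrt\ell)$. In a charged pair, every coordinate on which $A'$ and $A$ differ belongs to $S$. If $S$ is empty, there are no such pairs. Otherwise their actions lie in the span of $A_{s,*}$ and $\{e_i:i\in S\}$, which has dimension at most $2|S|$.

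By Lemma A.2(a), the number of these pairs is at most $C|S|\ell\sigma^2/u^2$. By Lemma C.1, $\mathbb E|S|\le Cd\sqrt\ell\min\{1,u/\omega\}$. Together with (6), the levels $u\le\sigma$ cost each task at most
$$C\sigma^2d\,\ell^{5/2}\sum_{u\in\mathcal U}\min\Big\{\frac1u,\frac1\omega\Big\}\Big(1+\Big(\frac{du}\omega\Big)^{1/3}\Big)\le C\frac{\sigma^2}\omega d\,\ell^{5/2}(\ell+d^{1/3})$$
in expectation.

For levels $u>\sigma$ we have $\sigma^2/u\le u$. Steps (3) and (4) of the proof of Theorem 5.1 then bound their total contribution by $Cd\ell\sqrt{h+\ell}\,(mb_0+Lb)$. Substituting both bounds into inequality (3) proves the theorem. $\square$

## D Limitations of this Work

**(1)** Theorems 5.1 and 5.2 differ by one logarithmic factor. The lower bound needs a horizon that is a large fixed power of $d$, and we have not optimized its constants.

**(2)** The lower-bound instance has a nonzero prior mean. We do not know whether the factor $\sqrt h$ is necessary for centered priors.

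**(3)** We do not know whether the exponent $4/3$ in Theorem 5.4 is optimal.

**(4)** All upper bounds assume a correctly specified Gaussian model and a schedule fixed in advance. We report no experiments.
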